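# Which Clearing Price Mechanisms Can Be Made Truthful?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Lahaie protect a clearing-price reserve against strategic bidders by adding noise to the fitted price or to the training bids. We ask which such policies can be made truthful if the seller may also use arbitrary transfers. We give a complete answer for policies that depend on the pooled bids: the reserve must clear aggregate demand against a random supply curve. Hence neither output noise nor input noise can be repaired, while noise in the objective always can. An explicit rebate makes truthful bidding dominant in steady state. Under density bounds, a little noise in the supply also gives exact incentive compatibility in the two-stage model. For $n$ i.i.d. bidders we determine the exact worst-case revenue cost of steady-state truthfulness, which is a $\Theta(1/n)$ fraction.

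## 1 Introduction

A seller who learns a reserve price from past bids gives bidders a reason to shade them. Feng and Lahaie [2021] study this problem for the *clearing price* of Shen et al. [2019], an anonymous reserve that minimizes a convex loss on the bid log. Their DP-RCP mechanism perturbs the output of this minimization, and their sRCP mechanism perturbs its input. Both trade revenue against the incentive to shade.

Mechanism design has another standard remedy, which is to compensate a bidder for the effect of her report. Since the report here is a whole distribution of bids, a consistent compensation need not exist. This raises the question of the present paper: *for which ways of randomizing the clearing price does it exist?*

**Our Contributions.** Call a reserve policy *pooled* if it depends only on the histogram of all bids. The expected clearing loss carries the same information as this histogram, so the class contains every way of processing that loss, including DP-RCP and sRCP.

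Our main result, Theorem 4.1, is that transfers can make a pooled policy truthful, even to first order, if and only if it is a clearing price against a random supply curve. We assume no continuity or monotonicity of the policy. The theorem rules out DP-RCP, sRCP and the monopoly price of the pooled bids. It also derives the clearing loss from incentives alone.

The remaining policies perturb the *objective*. We give a rebate that makes each of them truthful in steady state (Theorem 3.3). In the two-stage model of Feng and Lahaie, under density bounds, noise of order $1/n$ in the supply parameter $\lambda$ defeats every deviation (Theorem 3.4). Noise of this order is necessary (Proposition 4.4).

For i.i.d. bidders and $\lambda\le n/2$, the fraction of the clearing price's revenue that a truthful pooled policy can guarantee in steady state, net of rebates, is exactly
$$\alpha(n,\lambda)=\frac{1-\big(1-(n-1)\lambda/n^2\big)^n}{1-(1-\lambda/n)^n}$$
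(Theorem 4.3). For fixed $\lambda$ this is $1-\frac{\lambda}{(e^\lambda-1)n}+O(n^{-2})$.

**Related Work.** Deng et al. [2020, 2021] introduce a first-order incentive metric and trade it against revenue. Differential privacy gives approximate incentive guarantees for learning auctions [Liu et al. 2018; Abernethy et al. 2019]. Kanoria and Nazerzadeh [2021] show that updating a common reserve invites shading, and they restore incentives through personalized reserves computed from other bidders' bids. We keep one reserve for all bidders, although our lump-sum rebates differ across bidders. Our steady-state model is the distribution-reporting game of Tang and Zeng [2016], who compute equilibria of particular auctions in it. To our knowledge, no earlier work characterizes the reserve policies that transfers can make truthful.

Several ingredients come from elsewhere. Objective perturbation is due to Chaudhuri et al. [2011], and the clearing loss with a supply curve appears in Shen et al. [2019]. Our rebate adapts the residual-supply payments of Vickrey [1961] and Ausubel [2004]. The necessity proof starts from the integrability condition of multidimensional mechanism design [Rochet 1987; Jehiel et al. 1999]. Its new step is to vary how a fixed aggregate demand is split among bidders, which forces integrability at each price separately. Results in a similar spirit include the generalized medians of Moulin [1980], the limits on single-price auctions of Goldberg and Hartline [2003], and the payments for the exponential mechanism of Huang and Kannan [2012].

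## 2 Preliminaries

There are $n\ge2$ risk-neutral bidders in repeated second price auctions with an anonymous reserve $r\in[0,1]$. Values are independent, and $v_i\in[0,1]$ has CDF $D_i$. We describe a distribution of values or bids by its *demand curve*, such as $q_i(p)=\mathbb P(v_i>p)$. The *aggregate demand* is $S=\sum_iq_i$.

Value and bid distributions have no atoms, except possibly at $0$. A value of $0$ stands for an auction in which the bidder is ineligible, and her bid there is $0$. A curve is *smooth* if its distribution has a continuous, strictly positive density on $[0,1]$. A profile has *shares at most $\sigma$* if
$$q_i(p)-q_i(p')\le\sigma\,\big(S(p)-S(p')\big)\qquad\text{for all $i$ and all }p<p'.$$
For i.i.d. bidders, $\sigma=1/n$.

For bidder $i$, let $s_i=\sum_{j\ne i}q_j$, and let $G_i=\prod_{j\ne i}(1-q_j)$ be the CDF of the highest competing bid. We drop the index when it is clear. With value $v$, bid $b$ and reserve $r$, her expected utility in one auction is
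$$u(v,b,r)=\mathbf 1\{b>r\}\Big[(v-b)G(b)+\int_r^bG\Big]. \tag{1}$$
This is maximized at $b=v$. If $r$ is independent of $v$ and has CDF $H$, then $\mathbb E\,u(v,v,r)=\int_0^1GqH$.

### 2.1 Two Models of Reserve Pricing

As in Feng and Lahaie [2021], each stage has enough auctions for the seller to observe the bid distributions exactly. A *policy* maps the profile of bid curves to a distribution of $r$. A *transfer rule* maps that profile to amounts $T_i\in\mathbb R$, paid to the bidders in a lump sum and measured per auction. Random transfers enter through their means. A *mechanism* is a policy together with a transfer rule.

Suppose bidder $i$ bids $b=\beta(v)$, with bid curve $\hat q$, so that $r$ and $T_i$ are computed from $(\hat q,q_{-i})$.

- In the **two-stage model**, she uses $\beta$ in stage 1, which has no reserve. She bids truthfully in stage 2, where this is dominant. Her payoff is $\mathbb E\,u(v,b,0)+\gamma\,(\mathbb E\,u(v,v,r)+T_i)$, where $\gamma>0$ is the relative length of stage 2. Feng and Lahaie consider $\gamma=1$ and $T_i=0$.
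- In the **steady state**, she uses $\beta$ forever. Her payoff is $\mathbb E\,u(v,b,r)+T_i$.

### 2.2 Incentive Compatibility

A bidder with smooth value curve $q$ *imitates* a smooth curve $\hat q$ by bidding $\hat q^{-1}(q(v))$.

**Definition 2.1.** A mechanism is

- *steady-state truthful* if truthful bidding maximizes every bidder's steady-state payoff, whatever the others' bid curves are;
- *dynamic-IC* at a profile if truthful bidding maximizes every bidder's two-stage payoff when the others are truthful;
- *locally IC* if, for every $i$, all smooth $q_{-i}$ and every segment $q^\theta=(1-\theta)q^0+\theta q^1$ of smooth curves, the two-stage gain of type $q^\theta$ from imitating $q^{\theta'}$ is at most $o(|\theta-\theta'|)$, uniformly on the segment.

Like the metric of Deng et al. [2020], local IC is a first-order notion, but it also tests nonuniform shading. It follows from dynamic-IC at all smooth profiles. It also follows from steady-state truthfulness (Lemma A.2).

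### 2.3 Clearing Prices and Pooled Policies

For $0<\lambda<n$, the expected clearing loss is
$$\mathbb E\sum_i(b_i-p)_++\lambda p=\int_p^1S+\lambda p.$$
Its smallest minimizer on $[0,1]$ is the clearing price $p^c_\lambda=\min\{p:S(p)\le\lambda\}$. Let $v^{(1)}\ge v^{(2)}$ be the two highest values. Under truthful bidding, a reserve $r$ earns
$$\mathbf{Rev}(r)=\mathbb E\big[\max\{v^{(2)},r\}\,\mathbf 1\{v^{(1)}>r\}\big].$$
The *net revenue* of a mechanism is $\mathbf{Net}=\mathbb E\,\mathbf{Rev}(r)-\sum_iT_i$.

**Definition 2.2.** A policy is *pooled* if the CDF of its reserve is a function $H_S$ of the aggregate bid curve $S$. We assume only that $H_S(p)$ is measurable along segments of curves $S$.

## 3 An Objective Perturbation Approach

In this section we randomize the term $\lambda p$ of the clearing loss. The proofs of the theorems are in Appendix B.

A *supply curve* is a nondecreasing, right-continuous function $y:[0,1]\to\mathbb R$. The main example is the constant $y\equiv\lambda+z$, which adds a random linear term $zp$ to the loss.

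> **Algorithm 1: Objective-Perturbed Robust Clearing Price Mechanism (oRCP)**
>
> **Input:** bid curves $q_1,\dots,q_n$ and a distribution over supply curves.
>
> 1. Once the bids are in, draw $y$ independently of them.
> 2. Let $r$ be the smallest minimizer of $\int_p^1S+\int_0^py$ over $p\in[0,1]$.
> 3. Use the reserve $r$ in all auctions, and pay each bidder $i$ the rebate
> $$R_i=\int_0^rG_i(p)\,\big(y(p)-s_i(p)\big)_+\,dp.$$

The factor $(y-s_i)_+$ is the supply that the other bidders leave over. Bidder $i$'s own bids enter her rebate only through $r$.

The objective in step 2 has the nondecreasing right derivative $y-S$, which gives the following description.

**Proposition 3.1.** *The reserve $r_y(S)$ is the least $p$ with $S(p)\le y(p)$, or $1$ if there is none. In particular,*
$$\mathbb P\big(r_y(S)\le p\big)=\mathbb P\big(y(p)\ge S(p)\big)\qquad\text{for }0\le p<1. \tag{2}$$

We first show that the noise and the rebates cost little when no bidder is large.

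**Theorem 3.2 (Revenue Guarantee).** *Suppose the profile has shares at most $\sigma\le1/2$, and let $y\equiv(1-\sigma)\lambda-z$ for a random $z\ge0$. Under truthful bidding, oRCP satisfies*
$$\mathbf{Net}\ \ge\ \Big(1-\sigma-\frac{\mathbb E z}{\lambda}\Big)\,\mathbf{Rev}(p^c_\lambda).$$

We now turn to incentives.

**Theorem 3.3 (Steady-state IC).** *For every distribution over supply curves, oRCP is steady-state truthful.*

In the two-stage model a bidder can shade first and then bid truthfully against the lower reserve. Noise is what deters this.

**Theorem 3.4 (Dynamic IC).** *Suppose each $D_j$ has a density $d_j$ on $(0,1]$ with $\kappa D_j\le d_j\le L$. Let $y\equiv\Lambda$, where $\Lambda$ has a density bounded by $(n-1)\kappa/(\gamma L)$. Then oRCP is dynamic-IC at this profile.*

**Remark.** For $\Lambda=\lambda+\mathtt{Lap}(0,1/\varepsilon)$, the condition reads $\varepsilon\le2(n-1)\kappa/(\gamma L)$. The truncated lognormal distributions simulated by Feng and Lahaie satisfy the density hypothesis for some $\kappa,L>0$.

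## 4 A Characterization

We now show that objective perturbation is the only approach that works.

**Theorem 4.1 (Characterization).** *Restrict value and bid curves to be smooth. For a pooled policy, the following are equivalent.*

*(a) There is a random supply curve $y$, whose law does not depend on the bids, such that for every $S$ the reserve is distributed as $r_y(S)$.*

*(b) Some transfer rule makes the policy steady-state truthful.*

*(c) Some transfer rule makes the policy locally IC.*

*Moreover, for any $\sigma>1/n$, (a) follows even if local IC holds only on segments of profiles with shares at most $\sigma$.*

*Proof.* Theorem 3.3 gives (a)⇒(b), and Lemma A.2 gives (b)⇒(c). Assume the weak form of (c).

Let $\mathcal S$ be the convex set of aggregates of smooth profiles. It consists of the $C^1$ functions with negative derivative, $S(0)=n$ and $S(1)=0$. A *test function* is a $C^\infty$ function with compact support in $(0,1)$. For $S,\tilde S\in\mathcal S$ define
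$$\Omega(S,\tilde S)(p)=\big(\tilde S(p)-S(p)\big)\int_0^1H_{(1-\theta)S+\theta\tilde S}(p)\,d\theta .$$
This is right-continuous in $p$, antisymmetric in $(S,\tilde S)$, and additive when a segment is subdivided.

Fix the curves of bidders $2,\dots,n$, and let $U=\int G_1q_1H_S+T_1$. Suppose $q_1$ moves along a segment of smooth curves on which shares are at most $\sigma$, so that the aggregate moves from $S$ to $\tilde S$. By Lemma A.2,
$$U(\tilde S)-U(S)=\int_0^1G_1(p)\,\Omega(S,\tilde S)(p)\,dp. \tag{3}$$

**Step 1: path independence at each price.** We claim that for all $S^0,S^1,S^2\in\mathcal S$,
$$Z:=\Omega(S^0,S^1)+\Omega(S^1,S^2)+\Omega(S^2,S^0)=0\quad\text{on }(0,1). \tag{4}$$
Cut the triangle into $N^2$ congruent triangles. Interior edges cancel, so it suffices to prove (4) for each small triangle. Slopes are bounded away from zero on the original triangle. We may therefore assume that the ratios of the slopes of $S^0,S^1,S^2$ are uniformly as close to $1$ as we wish.

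Let $\xi$ be a test function of small $C^1$ norm. Split each $S$ in the triangle as
$$q_2=S^0/n+\xi,\qquad q_j=S^0/n\quad(j\ge3),\qquad q_1=S-\sum_{j\ge2}q_j .$$
These profiles are smooth and have shares at most $\sigma$, and only $q_1$ varies with $S$. Summing (3) around the triangle gives
$$\int_0^1\big(1-S^0/n\big)^{n-2}\big(1-S^0/n-\xi\big)\,Z=0 .$$
Because the policy is pooled, $Z$ does not depend on $\xi$. Subtracting the case $\xi=0$ gives $\int(1-S^0/n)^{n-2}\xi Z=0$. By scaling, this holds for every test function. So $Z=0$ almost everywhere, and (4) follows by right-continuity.

**Step 2: a concave potential.** Fix $S^*\in\mathcal S$ and put $\Phi_S=\Omega(S^*,S)$. By (4),
$$\Phi_{\tilde S}-\Phi_S=\Omega(S,\tilde S),$$
and the right side vanishes at $p$ whenever $S(p)=\tilde S(p)$. Hence there is a function $K$ on $(0,1)\times(0,n)$ with $\Phi_S(p)=K(p,S(p))$. If $S(p)=a\ne b=\tilde S(p)$, then
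$$c(p;a,b):=\frac{K(p,b)-K(p,a)}{b-a}=\int_0^1H_{(1-\theta)S+\theta\tilde S}(p)\,d\theta\in[0,1].$$
So $K(p,x)$ is 1-Lipschitz in $x$. It is also right-continuous in $p$, because each $\Phi_S$ is right-continuous and each $S$ is continuous.

Take $p<p'$, $a>a'$ and $b>b'$, with $a\neq b$ and $a'\neq b'$. Choose $S$ through $(p,a)$ and $(p',a')$, and $\tilde S$ through $(p,b)$ and $(p',b')$. Since CDFs are nondecreasing,
$$c(p;a,b)\le c(p';a',b'). \tag{5}$$
Letting $p'\downarrow p$ gives $c(p;x',x'')\le c(p;x,x')$ for $x<x'<x''$. Thus $K(p,\cdot)$ is concave.

Let $h(p,x)$ and $h^+(p,x)$ be its left and right derivatives. Then $h\in[0,1]$ is nonincreasing and left-continuous in $x$. Letting $a'\uparrow a$ and $b'\uparrow b$ in (5) shows that $h$ is nondecreasing in $p$.

**Step 3: identifying the policy.** Fix $S\in\mathcal S$. For $p<p'$ we have $S(p')<S(p)$, so
$$h(p,S(p))\le h(p',S(p))\le h^+(p',S(p')).$$
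The open intervals $\big(h^+(p,S(p)),\,h(p,S(p))\big)$ are therefore pairwise disjoint. Hence $K(p,\cdot)$ is differentiable at $S(p)$ for all but countably many $p$.

Start from the profile $(S/n,\dots,S/n)$ and add $\theta\varphi$ to $q_1$, where $\varphi$ is a test function and $|\theta|$ is small. By (3),
$$U(S+\theta\varphi)-U(S)=\int_0^1G_1(p)\big[K(p,S(p)+\theta\varphi(p))-K(p,S(p))\big]\,dp .$$
By dominated convergence, this is differentiable at $\theta=0$ with derivative $\int G_1\varphi\,h(\cdot,S(\cdot))$. By Lemma A.2, the derivative also equals $\int G_1\varphi H_S$. Since $G_1>0$ on $(0,1)$ and $\varphi$ is arbitrary,
$$H_S(p)=h(p,S(p))\quad\text{for almost every }p. \tag{6}$$

**Step 4: the supply curve.** Draw $\zeta$ uniformly from $(0,1)$ and set
$$y(p)=\sup\{x\in(0,n):h(p,x)\ge\zeta\},\qquad\sup\emptyset=0.$$
Then $y$ is nondecreasing on $(0,1)$. By left-continuity of $h$ in $x$, we have $S(p)\le y(p)$ if and only if $h(p,S(p))\ge\zeta$. Let $r$ be the infimum of such $p$, or $1$ if there is none. Then
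$$\mathbb P(r<p)\le h(p,S(p))\le\mathbb P(r\le p).$$
By (6), the CDF of $r$ agrees with $H_S$ almost everywhere, and hence everywhere. Finally, replace $y$ by its right-continuous version on $[0,1]$. This does not change $r$, and it gives $r=r_y(S)$. ∎

We apply the theorem to three policies. Let $F$ be a Laplace CDF. After clipping to $[0,1]$, DP-RCP outputs $p^c_\lambda+z$ with $z\sim F$, and sRCP outputs the root $r$ of
$$\int_0^1F(r-b)\,|S'(b)|\,db=n-\lambda. \tag{7}$$

**Corollary 4.2.** *No transfer rule makes any of the following locally IC:*

*(i) DP-RCP, at any positive noise level;*

*(ii) sRCP, at any positive noise level for which some smooth profile yields a reserve in $(0,1)$;*

*(iii) the pooled monopoly price, that is, any selection $r(S)\in\arg\max_ppS(p)$.*

*Proof.* (i) Here $H_S(p)=F(p-S^{-1}(\lambda))$ for $p\in(0,1)$. Two curves through a common point $(p,x)$ with $x\ne\lambda$ can have different clearing prices. As $F$ is strictly increasing, this contradicts (2).

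For the other two policies, note that (2) has the following consequence. If a deterministic policy satisfying (a) outputs $r\in(0,1)$ at $S$, it outputs $r$ at every $\tilde S$ that agrees with $S$ near $r$.

(ii) Choose such an $\tilde S$ with $\tilde S\ge S$ and $\tilde S\ne S$. The left side of (7) strictly decreases, so the root moves.

(iii) Here $r\in(0,1)$. Choose $\eta>0$ with $S(r+\eta)>rS(r)$. Let $\tilde S$ equal $S$ on $[0,r+\eta]$ and stay close to $S(r+\eta)$ until $p$ is close to $1$. Then $r$ no longer maximizes $p\tilde S(p)$. ∎

The characterization also determines the cost of truthfulness for a seller who may pay rebates but may not charge fees. The next two results are proved in Appendix C.

**Theorem 4.3 (Optimal Revenue).** *Let $0<\lambda\le n/2$. Every locally IC mechanism with a pooled policy and nonnegative transfers satisfies*
$$\inf\frac{\mathbf{Net}}{\mathbf{Rev}(p^c_\lambda)}\le\alpha(n,\lambda),$$
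*where the infimum is over smooth i.i.d. profiles. The steady-state truthful mechanism oRCP with $y\equiv(n-1)\lambda/n$ attains equality.*

**Proposition 4.4 (Necessity of Noise).** *Let $y\equiv\Lambda$. Suppose some transfer rule makes the policy $r_y$ dynamic-IC on a $C^1$-neighborhood of a smooth profile. Then the law of $\Lambda$ has a density $f$ on $(0,n)$, and for every $i$,*
$$f(S(p))\le\frac{G_i'(p)}{\gamma\,G_i(p)\,d_i(p)}\quad\text{for almost every }p.$$

**Remark.** In particular, no transfers make the noiseless clearing price dynamic-IC on such a neighborhood. For uniform values, Laplace noise around $\lambda$ must satisfy $\varepsilon\le\frac{2(n-1)}{\gamma(1-\lambda/n)}$. This matches Theorem 3.4, with $\kappa=L=1$, up to the factor $1-\lambda/n$.

## 5 An Example

Reserves matter most when few bidders compete in each auction. Let each bidder be eligible with probability $1/n$, with a uniform value when she is. Then $S(p)=1-p$ and the virtual value is $2v-1$. So $\lambda=1/2$ gives the optimal auction of Myerson [1981], and
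$$\mathbf{Rev}(r)=\int_r^1(2v-1)\Big(1-\frac{1-v}{n}\Big)^{n-1}dv .$$

Take $\gamma=1$ and $y\equiv\frac{n-1}{2n}-z$, with $z$ uniform on $[0,\frac1{n-1}]$. Theorem 3.4 applies with $\kappa=L=1/n$, so oRCP is exactly dynamic-IC. By Theorem 3.2, its net revenue is at least a $1-\frac1n-\frac1{n-1}$ fraction of the optimum. For $n=20$ this exceeds $89\%$, while the auction without a reserve earns about $48\%$.

## 6 Conclusion

Among pooled reserve policies, transfers can remove the first-order incentive to shade exactly for clearing prices with a perturbed objective. For these policies an explicit rebate gives exact truthfulness in steady state. Under density bounds, a little supply noise does the same in the two-stage model.

Our results concern the limit of many auctions per stage. We leave open their finite-sample versions, as well as the classification of policies that use bidder identities or the joint distribution of bids within an auction.

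## Appendix A: Auxiliary Lemmas

### A.1 Representation of the Rebate

Fix a supply curve $y$ and a bidder with value curve $q$ and bid curve $\hat q$. Let $r=r_y(s+\hat q)$. Let $w=(y-s)_+$, which is nondecreasing and right-continuous. For $b>r$ define
$$\rho(b)=\min\{p:w(p)\ge\hat q(b)\}.$$

**Lemma A.1.** *We have $w\le\hat q$ on $[0,r)$, $w\ge\hat q$ on $[r,1]$, and $\rho(b)\le r$. Moreover,*
$$\mathbb E\,u(v,b,r)+R=\mathbb E\big[\mathbf 1\{b>r\}\,u(v,b,\rho(b))\big]. \tag{8}$$
*Under truthful bidding, both sides equal $\int_0^1G\min\{q,w\}$.*

*Proof.* The comparisons of $w$ with $\hat q$ follow from Proposition 3.1 and $\hat q(1)=0$. For $b>r$ they give $w(r)\ge\hat q(r)\ge\hat q(b)$. So $\rho(b)$ exists and is at most $r$.

Since $w$ is nondecreasing and $\hat q$ is continuous, $w(p)\le\hat q(r)$ for $p<r$. Positive bids have no atoms, so $\mathbb P(b>r,\ \hat q(b)\le t)=t$ for $0\le t\le\hat q(r)$. Hence
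$$\mathbb P\big(b>r,\ \rho(b)\le p\big)=\min\{w(p),\hat q(r)\}, \tag{9}$$
which equals $w(p)$ for $p<r$. By Fubini's theorem,
$$R=\int_0^rGw=\mathbb E\Big[\mathbf 1\{b>r\}\int_{\rho(b)}^rG\Big].$$
Adding the expectation of (1) gives (8). Under truthful bidding, the left side of (8) is $\int_r^1Gq+\int_0^rGw=\int_0^1G\min\{q,w\}$. ∎

### A.2 An Envelope Formula

Fix any mechanism, a bidder $i$, smooth $q_{-i}$, and a segment $q^\theta=q^0+\theta\varphi$ of smooth curves, with $\theta\in[0,1]$. Let $H^\theta$ and $T^\theta$ be the reserve CDF and her transfer when her bid curve is $q^\theta$. Put
$$U(\theta)=\int_0^1Gq^\theta H^\theta+T^\theta,\qquad J(\theta)=\int_0^1G\varphi H^\theta .$$

**Lemma A.2.** *Steady-state truthfulness implies local IC. If local IC holds on the segment, then $U$ is Lipschitz, and $U'=J$ at every interior point where $U$ is differentiable. In particular, $U(1)-U(0)=\int_0^1J$.*

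*Proof.* Let type $q^\theta$ imitate $q^{\theta'}$, and put $\delta=|\theta-\theta'|$. Densities on the segment are bounded above and away from zero. So $|b-v|\le C\delta$ for a constant $C$.

Let $X_r(p)=G(p)\mathbf 1\{p>r\}$, a nondecreasing function from $\mathbb R$ to $[0,1]$. By (1),
$$0\le u(v,v,r)-u(v,b,r)=\int_b^v\big(X_r(p)-X_r(b)\big)dp\le C\delta\,\big[X_r(v+C\delta)-X_r(v-C\delta)\big].$$
The bracket has integral at most $2C\delta$ over $v\in\mathbb R$, and $v$ has a bounded density. So the expected loss $e(r)=\mathbb E[u(v,v,r)-u(v,b,r)]$ is $O(\delta^2)$, uniformly in $r$.

Let $\Gamma=U(\theta')+(\theta-\theta')J(\theta')-U(\theta)$. The gain from imitation is $\Gamma-\int e\,dH^{\theta'}$ in steady state, and $\gamma\Gamma-e(0)$ in the two-stage model. Thus steady-state truthfulness gives $\Gamma\le O(\delta^2)$, and local IC is equivalent to $\Gamma\le o(\delta)$ uniformly. This proves the first claim.

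Now assume $\Gamma\le o(\delta)$. We have $|J|\le1$, and $\theta,\theta'$ may be exchanged. So $|U(\theta)-U(\theta')|\le2\delta$ for all small $\delta$, and $U$ is Lipschitz. If $U$ is differentiable at $\theta'$, divide by $\delta$ and let $\theta\to\theta'$ from each side. This gives $U'(\theta')=J(\theta')$. ∎

## Appendix B: Missing Proofs from Section 3

### B.1 Proof of Theorem 3.2

Fix $z$. Write $\Lambda=(1-\sigma)\lambda-z$, $p^c=p^c_\lambda$ and $M(p)=\mathbb P(v^{(1)}>p)$. Note that $r\ge p^c$. It suffices to show that the net revenue $\mathbf{Net}_\Lambda$ for this draw is at least $(\Lambda/\lambda)\mathbf{Rev}(p^c)$.

By (8), the rebates cost as much in expectation as lowering the winner's payment from $\max\{v^{(2)},r\}$ to $\max\{v^{(2)},\rho_i(v_i)\}$, where $i$ is the winner. For $p<p^c$ we have $s_i(p)\ge(1-\sigma)S(p)>\Lambda$, so $w_i(p)=0$. Since $q_i(v_i)>0$ almost surely on $\{v_i>r\}$, it follows that $\rho_i(v_i)\ge p^c$ there. Therefore
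$$\mathbf{Net}_\Lambda\ge p^cM(r)+\int_{p^c}^1\mathbb P\big(v^{(2)}>x,\ v^{(1)}>r\big)\,dx, \tag{10}$$
whereas
$$\mathbf{Rev}(p^c)=p^cM(p^c)+\int_{p^c}^1\mathbb P\big(v^{(2)}>x\big)\,dx.$$
This settles the cases $\Lambda\le0$ and $r=p^c$. Assume from now on that $\Lambda>0$ and $r>p^c$, so that $S(r)=\Lambda$.

We use the following fact. If $N$ is a sum of independent Bernoulli variables, then $\mathbb P(N\ge2\mid N\ge1)$ is nondecreasing in each success probability $a$. Indeed, let $P_k$ be the probability of at least $k$ successes among the other variables. Then
$$\mathbb P(N\ge2\mid N\ge1)=\frac{(1-a)P_2+aP_1}{(1-a)P_1+a}.$$
This is nondecreasing in $a$ because $P_2\le P_1^2$, as one sees by conditioning on the first success.

Let $p^c\le x<r$. Conditioning on $v^{(1)}\le r$ keeps the indicators $\mathbf 1\{v_j>x\}$ independent and lowers their success probabilities. With $\pi=\mathbb P(v^{(2)}>x)/M(x)$, the fact gives
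$$\mathbb P\big(v^{(2)}>x,\ v^{(1)}\le r\big)\le\pi\,\big(M(x)-M(r)\big).$$
Hence
$$\mathbb P\big(v^{(2)}>x,\ v^{(1)}>r\big)\ge\pi M(r)\ge\frac{M(r)}{M(p^c)}\,\mathbb P\big(v^{(2)}>x\big).$$
For $x\ge r$, the inequality between the outer terms is trivial. So (10) yields
$$\mathbf{Net}_\Lambda\ge\frac{M(r)}{M(p^c)}\,\mathbf{Rev}(p^c). \tag{11}$$

Finally, $G_i(r)\le e^{-s_i(r)}\le e^{-\Lambda/2}$, because $\sigma\le1/2$. Thus
$$M(p^c)-M(r)\le\sum_i\big(q_i(p^c)-q_i(r)\big)G_i(r)\le(\lambda-\Lambda)e^{-\Lambda/2}.$$
Also $M(r)\ge1-e^{-\Lambda}\ge\Lambda e^{-\Lambda/2}$. Together these give $M(r)/M(p^c)\ge\Lambda/\lambda$. ∎

### B.2 Proof of Theorem 3.3

Fix $y$ and any bidding strategy. We have
$$u(v,b,\rho)\le u(v,v,\rho)=\int_0^1G(p)\,\mathbf 1\{\rho\le p<v\}\,dp.$$
By (8) and (9), the steady-state payoff is therefore at most
$$\int_0^1G(p)\,\mathbb P\big(b>r,\ \rho(b)\le p,\ v>p\big)\,dp\le\int_0^1G\min\{w,q\}.$$
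By Lemma A.1, this is the truthful payoff. Averaging over $y$ completes the proof. ∎

### B.3 Proof of Theorem 3.4

Fix a deviation with bid curve $\hat q$, and let $\Delta=|q-\hat q|$. Let $\bar f$ be the bound on the density of $\Lambda$.

*The gain in stage 2.* Put $x(p)=\Lambda-s(p)$. For $p<1$, we have $r\le p$ if and only if $x(p)\ge\hat q(p)$. So the bidder's stage 2 utility plus her rebate is
$$\int_0^1G\,\big[q\,\mathbf 1\{x\ge\hat q\}+x_+\mathbf 1\{x<\hat q\}\big].$$
Subtracting the same expression with $\hat q=q$, her expected gain is
$$\mathbb E\int_0^1G\,\big[(q-x)\mathbf 1\{\hat q\le x<q\}+(x-q)\mathbf 1\{q\le x<\hat q\}\big]. \tag{12}$$
For each $p$, the variable $x(p)$ has density at most $\bar f$. Hence (12) is at most $\frac{\bar f}{2}\int_0^1G\Delta^2$.

*The loss in stage 1.* She loses $|v-p|$ whenever the highest competing bid $p>0$ falls between $v$ and $b$. If $q(p)>\hat q(p)$, let $A_p=\{b\le p<v\}$. Otherwise let $A_p=\{v\le p<b\}$, and note that $v>0$ on this event. In both cases,
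$$\mathbb P(A_p)\ge\Delta(p)\qquad\text{and}\qquad\mathbb P\big(A_p,\ |v-p|\le t\big)\le Lt.$$
It follows that
$$\mathbb E\big[|v-p|\,\mathbf 1_{A_p}\big]\ge\int_0^{\Delta(p)/L}\big(\Delta(p)-Lt\big)\,dt=\frac{\Delta(p)^2}{2L}.$$
The product rule gives $G'\ge(n-1)\kappa G$. So the loss is at least
$$\frac{(n-1)\kappa}{2L}\int_0^1G\Delta^2\ \ge\ \gamma\,\frac{\bar f}{2}\int_0^1G\Delta^2,$$
and the deviation is not profitable. ∎

## Appendix C: Missing Proofs from Section 4

### C.1 Proof of Theorem 4.3

For i.i.d. bidders, $M(p)=1-(1-S(p)/n)^n$. So (11), with $\sigma=1/n$ and $z=0$, shows that the stated mechanism guarantees $\alpha(n,\lambda)$.

For the upper bound, Theorem 4.1 shows that the policy is $r_y$ for a random supply curve $y$. Both $T$ and the expected rebate $\mathbb E_yR$ make it locally IC. By Lemma A.2, for fixed $q_{-i}$ the difference $T_i-\mathbb E_yR_i$ is constant over smooth $q_i$. Lemma A.1 gives $R_i\le\int q_i$, which can be arbitrarily small. Since $T_i\ge0$, the constant is nonnegative.

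It therefore suffices to bound the net revenue of oRCP. For a fixed $y$, this is welfare minus the bidders' payoffs:
$$\mathbf{Net}_y=\mathbb E\big[v^{(1)}\mathbf 1\{v^{(1)}>r\}\big]-n\int_0^1G\min\{q,w\}. \tag{13}$$

Let $\tau=\lambda/n\le1/2$. For large $k$, choose a smooth distribution with $q(1/k)=\tau$ that puts all but $k^{-2}$ of its mass in
$$[0,k^{-2}]\cup[k^{-1},k^{-1}+k^{-2}].$$
Then $p^c_\lambda=1/k$, so $k\,\mathbf{Rev}(p^c_\lambda)\ge1-(1-\tau)^n$. Also $\mathbb E\,|kv-\mathbf 1\{v>1/k\}|\to0$ as $k\to\infty$.

Fix $y$ and put $x=\min\{y(0)_+,\lambda\}$. If $r\le2/k$, then $S(r)\le y(2/k)$. Otherwise $S(r)\le nk^{-2}$. So $\limsup_kS(r)\le y(0)_+$, and
$$k\,\mathbb E\big[v^{(1)}\mathbf 1\{v^{(1)}>r\}\big]\le M\big(\max\{r,1/k\}\big)+o(1)\le1-(1-x/n)^n+o(1).$$
For each $t\in(0,1)$ we have $q(t/k)\to\tau$ and $y(t/k)\to y(0)$. Restricting the integral in (13) to $[0,1/k]$ and using dominated convergence gives
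$$\limsup_k\,k\,\mathbf{Net}_y\le\psi(x):=1-(1-x/n)^n-n(1-\tau)^{n-1}\big(x-(n-1)\tau\big)_+ .$$

The function $\psi$ increases on $[0,(n-1)\tau]$. On $[(n-1)\tau,\lambda]$ we have $1-x/n\le(1-\tau)(1+1/n)$, because $\tau\le1/2$. Since $(1+1/n)^{n-1}\le n$, it follows that $\psi'\le0$ there. So the maximum of $\psi$ is $\psi((n-1)\tau)$, which is the numerator of $\alpha(n,\lambda)$.

Finally, $k\,\mathbf{Net}_y\le k\,\mathbb Ev^{(1)}$ is bounded uniformly in $k$ and $y$. The reverse Fatou lemma therefore lets us average the bound over $y$. ∎

### C.2 Proof of Proposition 4.4

Let $\varphi\ge0$ be a test function, and let bidder $i$ imitate $\hat q=q-\delta\varphi$ for small $\delta>0$. On this segment, both the given transfers and the expected rebate make the policy locally IC. By Lemma A.2 they differ by a constant there.

Her gain in stage 2 is therefore given by (12), which here equals
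$$\mathbb E\int_0^1G(p)\,\big(S(p)-\Lambda\big)\,\mathbf 1\{0<S(p)-\Lambda\le\delta\varphi(p)\}\,dp .$$
The inner integral is nonnegative. For $\Lambda\in(0,n)$ and $r=S^{-1}(\Lambda)$, it equals
$$\frac{\delta^2\,G(r)\varphi(r)^2}{2|S'(r)|}+o(\delta^2).$$

In stage 1, the event $\{b\le p<v\}$ consists of the values just above $p$, with total mass $\delta\varphi(p)$. So her loss is
$$\delta^2\int_0^1\frac{G'\varphi^2}{2d_i}+o(\delta^2).$$

Dynamic-IC and Fatou's lemma now give
$$\gamma\,\mathbb E\Big[\frac{G(r)\varphi(r)^2}{|S'(r)|}\Big]\le\int_0^1\frac{G'\varphi^2}{d_i}.$$
As $\varphi$ is arbitrary, the law of $r$ on $(0,1)$ has a density bounded by $G'|S'|/(\gamma Gd_i)$. The change of variables $\Lambda=S(r)$ proves the claim. ∎
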